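# On the Depth Needed to Approximate Dense Linear Layers by Diagonal–Circulant Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many diagonal–circulant layers are needed to approximate an arbitrary $n\times n$ weight matrix. Known constructions use depth proportional to $n$, as exact representation must, and the best accuracy attainable at smaller depth has remained open. We show that, for matrices of rank at most $m$ and relative error $\varepsilon$, the optimal depth is
$$\Theta\!\left(\frac{m\log(1/\varepsilon)}{\log(m/\varepsilon)}\right).$$
In particular, one fixed linear architecture with $O(n^2/\log n)$ weights approximates every $n\times n$ matrix to any fixed relative accuracy, in all unitarily invariant norms at once. The lower bound holds for typical Gaussian targets and allows unbounded weights. The upper bound uses deep products in which each weight carries a logarithmic number of bits. The dense random rotations that these products require are supplied cheaply by fast matrix multiplication.

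## I. Introduction

Dense linear layers account for much of the storage and computation in neural networks. A common remedy is to replace them by structured matrices. Circulant matrices are a natural choice, since they have $n$ parameters and can be applied by the fast Fourier transform [1]. Alternating them with diagonal matrices gives the AFDF layers of [2] and the diagonal–circulant networks of [3].

These models are justified by factorization theorems, which say that about $n$ layers reproduce any matrix. At that depth, however, the model has as many weights as the dense layer it replaces. This paper determines what smaller depths can achieve.

### A. Problem Statement and Our Contributions

The real diagonal–circulant networks of depth $k\ge1$ form the set
$$\mathcal P_k=\{D_0C_1D_1\cdots C_kD_k:\ D_i\text{ diagonal},\ C_i\text{ circulant}\}\subset\mathbb R^{n\times n}.$$
For $1\le m\le n$ and $0<\varepsilon\le1/2$, let $k(m,n,\varepsilon)$ be the least $k$ such that every $A$ of rank at most $m$ has an approximant $Z\in\mathcal P_k$ with $\|A-Z\|_F\le\varepsilon\|A\|_F$. Rectangular $m\times n$ layers are included by padding with zeros. Our main result is that, up to absolute constants,
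$$k(m,n,\varepsilon)\asymp k^*(m,\varepsilon):=\frac{m\log(1/\varepsilon)}{\log(m/\varepsilon)}.\tag{1}$$

Counting parameters suggests depth of order $m$. By (1), that prediction is too large whenever $\varepsilon=m^{-o(1)}$. We also find the worst-case relative error at a given depth. It equals $\exp(-\Theta(k\log k/m))$ for all $k$ between an absolute constant and $m/24$.

The saving needs neither long weights nor a target-dependent architecture. The circulants can be fixed in advance, and $O(\log(n/\varepsilon))$ bits per weight suffice.

### B. Connections to Existing Work

Factorizations into circulant and diagonal matrices were studied in [4]. Huhtanen and Perämäki [5] showed that $2n-1$ factors suffice for a generic complex matrix. Moczulski et al. [2] deduced that $n$ AFDF layers are universal, and observed in experiments that fewer layers already give reasonable approximations. Araujo et al. [3] pointed out that the theorem of [5] says nothing about far fewer than $2n-1$ factors. They proved that $4m+1$ factors suffice for rank $m$ dividing $n$. All of these bounds are linear in the rank, whatever the permitted error.

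On the negative side, Jain and Haupt [6] showed that one partial circulant matrix cannot approximate a Gaussian matrix well. Our lower bound applies their Gaussian model and their union bound argument to a net of a deep family. We bound the size of the net by combining Warren's theorem [10] with a sampling argument of Dudley [11]; see [12] for related covering estimates. Frerix and Bruna [7] proved a counting lower bound for Givens factorizations.

Logarithmic savings for linear circuits go back to Lupanov [8]. There the wiring depends on the matrix, and the extra bits are stored in the wiring. Deep ReLU networks can instead store many bits in a weight and extract them with nonlinearities [9]. Neither mechanism is available here, since the architecture is fixed and linear.

Our construction uses several classical devices: Whitehead's identity, the register programs of Ben-Or and Cleve [13], Strassen's algorithm [14], Maurey's empirical method, the Gaussian–Haar comparison of Marcus and Pisier [15], a moment comparison in the style of [16], and Bluestein's identity [17].

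### C. Outline

Section II gives the lower bound and Section III gives the matching construction. Section IV discusses limitations. Proofs are collected in the Appendix.

### D. Preliminaries

We write $\|\cdot\|$ for the spectral norm and call $B$ a *contraction* if $\|B\|\le1$. The symbol $|||\cdot|||$ denotes any unitarily invariant norm. For $B\in\mathbb R^{b\times b}$ we put $\tau(B)=\operatorname{tr}(B)/b$. The orthogonal and special orthogonal groups are $\mathrm O_b$ and $\mathrm{SO}_b$. Sums and products of sets of matrices consist of all sums and products of their elements.

Logarithms are natural, and $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants. Note that $1\le k^*(m,\varepsilon)\le m$. Dividing $\varepsilon$ by a constant changes $k^*$ by at most a constant factor.

## II. A Depth Lower Bound for Typical Matrices

The set $\mathcal P_k$ is unbounded, and its factors may be huge even when their product is small. We therefore count its directions without discretizing the weights. Let $\mathcal Z_k$ be the set of matrices $Z/\|Z\|_F$, where $Z\ne0$ consists of the first $m$ rows of an element of $\mathcal P_k$.

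**Lemma II.1.** *For $0<\delta\le1$, every subset of $\mathcal Z_k$ that is $\delta$-separated in Frobenius norm has at most $(261k/\delta)^{6kn}$ elements.*

A Gaussian target is unlikely to align with any of so few directions.

**Theorem II.1.** *There is an absolute constant $c_1$ with the following property. Let the first $m$ rows of $A\in\mathbb R^{n\times n}$ have iid $\mathcal N(0,1)$ entries, and let the other rows vanish. If $1\le k\le m/24$, then with probability at least $1-2e^{-kn}$, every $Z\in\mathcal P_k$ satisfies*
$$\|A-Z\|_F\ge\exp\!\left(-\frac{c_1k\log(2k)}{m}\right)\|A\|_F .$$

Thus each weight conveys at most $O(\log 2k)$ bits about the target. The next section shows that this logarithm is attained.

## III. A Matching Construction Below the Parameter Count

An *elementary shear* is a matrix $I+DCD'$, where $C$ is circulant and $D,D'$ are diagonal with $DD'=0$. Let $G_t$ be diagonal, with entry $D_{ii}/t$ where $D_{ii}\neq0$, entry $t/D'_{ii}$ where $D'_{ii}\ne0$, and entry $1$ elsewhere. As $t\to0$,
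$$G_t(I+t^2C)G_t^{-1}=I+(tG_t)\,C\,(tG_t^{-1})\longrightarrow I+DCD'.\tag{2}$$
A related diagonal scaling is used in [5]. By (2), a product of $k$ elementary shears and any number of diagonal matrices lies in the closure of $\mathcal P_k$.

Suppose $n\ge4$, and let $N$ be the power of two with $n/8<N\le n/4$. A *register* is a cyclic interval of $N$ coordinates. For disjoint registers $\mathcal I,\mathcal J$ and $B\in\mathbb R^{N\times N}$, the map $E_{\mathcal I\mathcal J}(B)$ adds $Bx_{\mathcal J}$ to $x_{\mathcal I}$ and changes nothing else. The *cost* $\kappa(B)$ is the least number of elementary shears that suffices to express $E_{\mathcal I\mathcal J}(B)$ for every such pair of registers.

**Lemma III.1.** *For $N\times N$ matrices the following hold.*

*(a) $\kappa(DTD')\le1$ if $D,D'$ are diagonal and $T$ is Toeplitz.*

*(b) $\kappa(-B)=\kappa(B)$ and $\kappa(B+B')\le\kappa(B)+\kappa(B')$.*

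*(c) $\kappa(BB')\le2\kappa(B)+2\kappa(B')$.*

*(d) $\kappa(PB)\le\kappa(B)+4\kappa(P)+2\kappa(P^T)$ if $P$ is orthogonal.*

By (a) and (b), a matrix supported on $r$ diagonals costs at most $r$. In particular, a block-diagonal matrix with $r\times r$ blocks costs less than $2r$.

In the next three lemmas, $j$ exceeds a large absolute constant, $16^j$ divides $N$, and $b=8^j$. For $\mathcal S\subset\mathbb R^{b\times b}$, let $\kappa(\mathcal S)$ be the largest cost of an $N\times N$ block-diagonal matrix whose blocks, possibly all different, belong to $\mathcal S$. The trivial bound is $2b$. Repeating a single block is polynomially cheaper.

**Lemma III.2.** *Every $W\in\mathbb R^{b\times b}$ satisfies $\kappa(I_{N/b}\otimes W)\le40\cdot7^j$.*

Let $\beta$ be the least power of two that is at least $7^j$, and put $\ell=\lfloor(b/\beta)^{1/3}\rfloor$. Then $\log\ell\asymp\log b$. By Lemma III.2, a shared dense rotation has cost $O(\beta)$, as does a stage of freely chosen $\beta\times\beta$ blocks.

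We alternate $\ell$ stages of each kind. Random rotations prevent changes at different stages from cancelling. Changes of relative size $\ell^{-1/2}$ at every stage then produce a change of constant size in the product. This yields order $\log\ell$ bits per weight.

**Lemma III.3.** *There is a finite set $\mathcal U\subset\mathrm O_b$ with $\log|\mathcal U|\gtrsim\ell\beta b\log b$ whose distinct elements are at Frobenius distance at least $\sqrt b$. Moreover, $\kappa(V\mathcal UV')\lesssim\ell\beta$ for all $V,V'\in\mathrm O_b$.*

Averaging the best-aligned elements of randomly rotated copies of $\mathcal U$ turns this packing into a covering.

**Lemma III.4.** *For $0<\delta\le1/2$ there is a finite set $\mathcal S_\delta\subset\mathbb R^{b\times b}$ such that every contraction is within spectral distance $\delta$ of $\mathcal S_\delta$, and*
$$\kappa(\mathcal S_\delta)\lesssim\frac{b\log(1/\delta)}{\log b}.$$

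It remains to assemble the blocks without losing the logarithm. Call $I_n+B$ a *basic shear* if $B$ is a contraction supported on $\mathcal I\times\mathcal J$, where $\mathcal I,\mathcal J$ are disjoint intervals and $|\mathcal I|\le m$.

**Lemma III.5.** *For all $1\le m\le n$ and $0<\delta\le1/2$, every basic shear is within spectral distance $\delta$ of a product of $O(k^*(m,\delta))$ elementary shears.*

**Theorem III.1.** *Let $A\in\mathbb R^{n\times n}$ have rank at most $m$, and let $0<\varepsilon\le1/2$. There is $Z\in\mathcal P_k$, with $k\lesssim k^*(m,\varepsilon)$, such that*
$$|||A-Z|||\le\varepsilon\,|||A|||\quad\text{for every unitarily invariant norm.}\tag{3}$$

The two theorems determine the tradeoff between depth and accuracy.

**Corollary III.1.** *Relation (1) holds. Moreover, there is an absolute constant $k_0$ such that, for $k_0\le k\le m/24$,*
$$\sup_{1\le\operatorname{rank}A\le m}\ \inf_{Z\in\mathcal P_k}\frac{\|A-Z\|_F}{\|A\|_F}=\exp\!\left(-\Theta\!\left(\frac{k\log k}{m}\right)\right).$$

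The construction has three further properties.

**Proposition III.1.**

*(i) The circulants in Theorem III.1 can be chosen to depend only on $m,n,\varepsilon$.*

*(ii) If $\|A\|=1$, all weights can be dyadic rationals with $O(\log(n/\varepsilon))$ bits.*

*(iii) For each $n$ and $\varepsilon$ there is a single acyclic linear network with $O(n^2\log(1/\varepsilon)/\log(n/\varepsilon))$ edges whose weights can be set to achieve (3) for any $A\in\mathbb R^{n\times n}$.*

## IV. Discussion and Conclusions

We have determined, up to constants, the depth at which diagonal–circulant networks approximate dense layers. At fixed accuracy it is below the parameter count by a logarithmic factor, and no larger saving is possible. The upper bound transfers to nonlinear networks. In a bias-free ReLU network with weights $A_1,\dots,A_L$, approximating each layer to accuracy $\varepsilon/(2L)$ changes the output at $x$ by at most $\varepsilon\|x\|\prod_i\|A_i\|$.

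The results concern expressive power. Our constants are very large, and the weights are found by exhaustive search within blocks. We do not know whether the same depth can be reached in polynomial time. We also do not know whether it can be reached for unitary targets when every factor must be unitary.

## Appendix

We use four standard facts.

**(F1)** [10] If $s\ge p$, then $s$ polynomials of degree at most $r$ in $p$ real variables realize at most $(4ers/p)^p$ sign patterns in $\{\pm1\}^s$.

**(F2)** [18, Theorem 5.17] Let $f$ be a function of independent Haar matrices $W_i\in\mathrm{SO}_b$ that is $L$-Lipschitz for the metric $(\sum_i\|W_i-W_i'\|_F^2)^{1/2}$. Then
$$\Pr(f\ge\mathbb Ef+t)\le\exp\!\big(-(b-2)t^2/(24L^2)\big).$$

**(F3)** (Sudakov, Dudley and Gaussian concentration; see [19].) Let $g$ be a standard Gaussian vector, and let $K(\delta)$ be the largest size of a $\delta$-separated subset of a bounded set $S$. Then
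$$\delta\sqrt{\log K(\delta)}\lesssim\mathbb E\sup_{x\in S}\langle g,x\rangle\lesssim\int_0^\infty\!\sqrt{\log K(u)}\,du .$$
If $S$ lies in the unit sphere, the supremum exceeds its mean by $t$ with probability at most $e^{-t^2/2}$.

**(F4)** Suppose a random $r\times r$ matrix $Y$ satisfies $\Pr(u^TYv\ge t)\le e^{-t^2/\sigma^2}$ for all unit $u,v$ and all $t>0$. Then
$$\Pr\big(\|Y\|\ge2\sigma(\sqrt{5r}+t)\big)\le e^{-t^2}.$$
This is a union bound over two $1/4$-nets of size at most $9^r$.

We also use that $\mathbb E\,W^TYW=\tau(Y)I$ for Haar $W\in\mathrm{SO}_b$ and $b\ge3$.

### A. Proof of Lemma II.1

The entries of a matrix in $\mathcal P_k$ are polynomials of degree $r=2k+1$ in $p=(2k+1)n$ variables. Take $K$ points of $\mathcal Z_k$ that are $\delta$-separated, and put $x=(\log K)/p$. We may assume $x\ge1$.

Draw $s=\lceil2\pi\log K/\delta\rceil$ independent Gaussian linear functionals. Then $p\le s\le8px/\delta$. A given pair of points has the same signs under all of them with probability at most $(1-\delta/\pi)^s\le K^{-2}$. Hence some choice gives the points $K$ distinct patterns in $\{\pm1\}^s$.

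Normalization does not affect signs, so (F1) gives $e^x\le32erx/\delta$. Since $x\le e^{x/2}$, we obtain $K\le(32er/\delta)^{2p}$. Finally, $r\le3k$ and $p\le3kn$. ∎

### B. Proof of Theorem II.1

Discarding the last $n-m$ rows only decreases the error. We therefore regard $A$ and $Z$ as vectors in dimension $d=mn$. Put $\lambda=k\log(2k)/m$.

By Lemma II.1 and (F3), except with probability $e^{-kn}$,
$$\sup_{z\in\mathcal Z_k}\langle A,z\rangle\lesssim\sqrt{kn\log(2k)}=\sqrt{\lambda d}.$$
Also $\Pr(\|A\|_F^2<d/4)\le e^{-d/4}\le e^{-kn}$. The set $\mathcal Z_k$ is symmetric. So, outside these two events, every $Z$ satisfies $\|A-Z\|_F^2\ge(1-c_2\lambda)\|A\|_F^2$ for an absolute constant $c_2$. If $c_2\lambda\le1/2$, then $1-c_2\lambda\ge e^{-2c_2\lambda}$, and any $c_1\ge c_2$ works.

Otherwise put $\eta=e^{-c_1\lambda}$, which is at most $1/81$ when $c_1$ is large. If $\|A-Z\|_F\le\eta\|A\|_F$, then $A/\|A\|_F$ is within $2\eta$ of $\mathcal Z_k$. It is therefore within $3\eta$ of a fixed maximal $\eta$-separated subset.

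A spherical cap of angle $\theta\le\pi/2$ has measure at most $\sin^{d-1}\theta$. Moreover $(3\eta)^{d-1}\le\eta^{d/2}$ and $6kn\le d/4$. By the union bound, the event has probability at most
$$(261k/\eta)^{6kn}\eta^{d/2}\le\exp\!\Big(6kn\log(261k)-\tfrac{c_1}4kn\log(2k)\Big).$$
This is at most $e^{-kn}$ for large $c_1$. ∎

### C. Proof of Lemma III.1

Since $2N-1\le n$, any $N\times N$ Toeplitz matrix is the $(\mathcal I,\mathcal J)$ block of a circulant. This proves (a).

Conjugation by the sign change on $\mathcal I$ preserves elementary shears and replaces $B$ by $-B$. Also $E_{\mathcal I\mathcal J}(B)E_{\mathcal I\mathcal J}(B')=E_{\mathcal I\mathcal J}(B+B')$. This proves (b).

Since $n\ge4N$, the larger gap between $\mathcal I$ and $\mathcal J$ contains a third register $\mathcal K$. Part (c) follows from
$$E_{\mathcal I\mathcal J}(BB')=E_{\mathcal I\mathcal K}(B)\,E_{\mathcal K\mathcal J}(B')\,E_{\mathcal I\mathcal K}(-B)\,E_{\mathcal K\mathcal J}(-B').$$
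For (d), define
$$w(P)=E_{\mathcal I\mathcal K}(P)\,E_{\mathcal K\mathcal I}(-P^T)\,E_{\mathcal I\mathcal K}(P)=\begin{pmatrix}0&P\\-P^T&0\end{pmatrix}\ \text{on }\mathcal I\cup\mathcal K.\tag{4}$$
Then $w(P)^{-1}=w(-P)$ and $E_{\mathcal I\mathcal J}(PB)=w(P)E_{\mathcal K\mathcal J}(B)w(-P)$. ∎

### D. Proof of Lemma III.2

Put $q=2^j$, so that $b=q^3$. Cut a register into groups of $q^4$ coordinates, and treat all groups identically. A group holds $q$ vectors of length $b$. Cut the $v$th vector into pieces $x_{uv}\in\mathbb R^{q^2}$, for $u\le q$, and cut $W$ into $q^2\times q^2$ blocks $W_{u'u}$.

We must compute $y_{u'v}=\sum_uW_{u'u}x_{uv}$, which is a product of $q\times q$ block matrices. Applying Strassen's identities [14] $j$ times gives
$$y_{u'v'}=\sum_{r=1}^{7^j}\gamma_r(u',v')\,W^{(r)}\sum_{u,v}\xi_r(u,v)\,x_{uv}.$$
Here $\gamma_r$ and $\xi_r$ take values in $\{0,\pm1\}$, and $W^{(r)}$ is a signed sum of blocks of $W$.

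Divide the indices $r$ into $\lceil7^j/q^2\rceil$ batches of size $q^2$, padding with zero terms. On a group, each batch contributes a matrix
$$(\Gamma\otimes I_{q^2})\ \operatorname{diag}(W^{(r)})_{r\text{ in the batch}}\ (\Xi\otimes I_{q^2}),\qquad\Gamma,\Xi\in\mathbb R^{q^2\times q^2}.$$
Each of the three factors, repeated over the groups, is supported on fewer than $2q^2$ diagonals. By Lemma III.1(c), a batch costs at most $20q^2$. There are at most $2\cdot7^j/q^2$ batches. ∎

### E. Proof of Lemma III.3

*Separated parameters.* Consider tuples $(K_1,\dots,K_\ell)$ of skew-symmetric $b\times b$ matrices that are block diagonal with $\beta\times\beta$ blocks. They have $d_0=\ell b(\beta-1)/2$ free entries. Draw these independently from $\mathcal N(0,\sigma^2)$, with $\sigma=1/(40\sqrt\beta)$.

By (F4), each block has norm at most $1/4$, except with probability $e^{-\beta}$. There are at most $b^2$ blocks. Hence the set $\Omega=\{\max_i\|K_i\|\le1/4\}$ has probability at least $1/2$.

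The condition $\sum_i\|K_i-K_i'\|_F^2<4b$ defines a ball of radius $\sqrt{2b}$ in the free entries. Multiplying its volume by the maximal density shows that its probability is at most
$$\big(2eb/(d_0\sigma^2)\big)^{d_0/2}\le(c/\ell)^{d_0/2}$$
for an absolute constant $c$. The balls around a maximal separated subset of $\Omega$ cover $\Omega$. Since $\ell$ is large, we can therefore select $\lceil\ell^{d_0/4}\rceil$ tuples in $\Omega$ such that any two satisfy
$$\sum_i\|K_i-K_i'\|_F^2\ge4b.\tag{5}$$

Let $H_i=2(I+K_i)^{-1}-I$. This Cayley transform is orthogonal and has $\beta\times\beta$ blocks. The singular values of $I+K_i$ lie in $[1,\sqrt2]$, and
$$H_i-H_i'=2(I+K_i)^{-1}(K_i'-K_i)(I+K_i')^{-1}.$$
Thus $\|H_i-H_i'\|\le1$ and $\|H_i-H_i'\|_F\ge\|K_i-K_i'\|_F$. It follows that
$$0\le\tau(H_i^TH_i')=1-\frac{\|H_i-H_i'\|_F^2}{2b}\le\exp\!\Big(-\frac{\|K_i-K_i'\|_F^2}{2b}\Big).\tag{6}$$

*Separated products.* Draw independent Haar matrices $W_1,\dots,W_\ell\in\mathrm{SO}_b$. Assign to each selected tuple the product
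$$U=W_1H_1W_2H_2\cdots W_\ell H_\ell .$$
For two tuples, $W_1$ cancels in $U^TU'$. Integrating over $W_2,\dots,W_\ell$ in turn, and using (5) and (6), gives
$$\mathbb E\,\tau(U^TU')=\prod_i\tau(H_i^TH_i')\le e^{-2}.$$

Replacing one $W_i$ by $\widetilde W_i$ changes $\tau(U^TU')$ by at most $2\|W_i-\widetilde W_i\|_F/\sqrt b$. So this function is $2\sqrt{\ell/b}$-Lipschitz. By (F2) with $t=1/3$,
$$\Pr\big(\tau(U^TU')>1/2\big)\le\exp\!\Big(-\frac{b(b-2)}{864\,\ell}\Big).$$
The logarithm of the number of pairs is at most $d_0\log\ell$. This is at most $b^2\ell^{-2}\log\ell$, because $\beta\le b/\ell^3$. For large $\ell$, the union bound gives a choice of the $W_i$ for which every pair has $\tau(U^TU')\le1/2$, that is, $\|U-U'\|_F^2\ge b$.

Let $\mathcal U$ be the resulting set. Then $\log|\mathcal U|\ge(d_0/4)\log\ell\gtrsim\ell\beta b\log b$.

*Cost.* A block-diagonal matrix with blocks in $V\mathcal UV'$ is a product of $2\ell+2$ orthogonal matrices. Each either has the form $I\otimes W$ or is block diagonal with $\beta\times\beta$ blocks. Each factor and its transpose therefore cost $O(\beta)$. Apply Lemma III.1(d) repeatedly, starting from $B=I$. ∎

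### F. Proof of Lemma III.4

Lemma III.1 gives the following rules for sets of blocks:
$$\kappa(\mathcal S+\mathcal S')\le\kappa(\mathcal S)+\kappa(\mathcal S'),\qquad\kappa(\mathcal S\mathcal S')\le2\kappa(\mathcal S)+2\kappa(\mathcal S'),\qquad\kappa(\mathbb R\mathcal S)\le2\kappa(\mathcal S)+2.\tag{7}$$

*Alignment with a random rotation.* Define $\rho(G)=\max_{U\in\mathcal U}\tau(G^TU)$, and let $u(G)$ be the first maximizer in a fixed ordering. Put $\alpha=\mathbb E\rho(G)$ for Haar $G\in\mathrm O_b$. Then $0\le\alpha\le1$.

Let $\Gamma$ be an independent standard Gaussian $b\times b$ matrix. Then $G\Gamma$ has the law of $\Gamma$, and $\Gamma/\|\Gamma\|$ is a convex combination of orthogonal matrices. Since $\rho$ is convex and positively homogeneous,
$$\mathbb E\rho(\Gamma)=\mathbb E\rho(G\Gamma)\le\alpha\,\mathbb E\|\Gamma\|\lesssim\alpha\sqrt b .$$
On the other hand, (F3) gives $b\,\mathbb E\rho(\Gamma)\gtrsim\sqrt{b\log|\mathcal U|}$. Hence
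$$\alpha^2\gtrsim\frac{\log|\mathcal U|}{b^2}\gtrsim\frac{\ell\beta\log b}{b}.\tag{8}$$

*Averaging.* Fix a target $P\in\mathrm O_b$. For $t\le\nu$, draw independent Haar matrices $V_t\in\mathrm O_b$ and $V_t'\in\mathrm{SO}_b$. Set
$$G_t=V_t^TPV_t'^T,\qquad X_t=V_t\,u(G_t)\,V_t'.$$
Conditionally on $V_t'$, the matrix $G_t$ is Haar on $\mathrm O_b$. So $G_t$ and $V_t'$ are independent. The matrix $Y_t=G_t^Tu(G_t)-\rho(G_t)I$ has trace zero and norm at most $2$. Since $P^TX_t=V_t'^TG_t^Tu(G_t)V_t'$,
$$P^T\Big(\frac1{\nu\alpha}\sum_tX_t-P\Big)=\frac1{\nu\alpha}\sum_t(\rho(G_t)-\alpha)I+\frac1{\nu\alpha}\sum_tV_t'^TY_tV_t'.$$

The first term has expected norm at most $1/(\alpha\sqrt\nu)$, because $|\rho(G_t)|\le1$. For the second, condition on all the $G_t$. For unit vectors $x,y$, the function $\sum_tx^TV_t'^TY_tV_t'y$ has mean zero and is $4\sqrt\nu$-Lipschitz. By (F2) and (F4), $\mathbb E\|\sum_tV_t'^TY_tV_t'\|\lesssim\sqrt\nu$.

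Consequently, some $\nu\asymp\alpha^{-2}$ makes the expected spectral distance from $P$ to
$$\mathcal A=\frac1{\nu\alpha}\sum_{t\le\nu}V_t\,\mathcal U\,V_t'$$
smaller than $1/20$, for every $P$. By (7), (8) and Lemma III.3,
$$\kappa(\mathcal A)\lesssim\nu\ell\beta\lesssim b/\log b .$$

*All orthogonal targets.* Average the distance bound over Haar $P$. By Fubini's theorem and Markov's inequality, we can fix the $V_t,V_t'$ so that
$$\mathcal G=\{P\in\mathrm O_b:\operatorname{dist}(P,\mathcal A)\le1/10\}$$
has measure greater than $1/2$. For any $P\in\mathrm O_b$, the sets $\mathcal G$ and $P\mathcal G^{-1}$ then intersect. So $P\in\mathcal G\mathcal G$, and $P$ is within $0.21$ of $\mathcal A\mathcal A$.

*All contractions.* Write a $2\times2$ diagonal contraction as $aI+a'\operatorname{diag}(1,-1)$, with $|a|,|a'|\le1$. Each of $aI$ and $a'I$ is the average of two plane rotations. Since $b$ is even, the singular value decomposition shows that every contraction is half the sum of four orthogonal matrices. It is therefore within $0.42$ of
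$$\mathcal B=\tfrac12(\mathcal A\mathcal A+\mathcal A\mathcal A+\mathcal A\mathcal A+\mathcal A\mathcal A).$$
Approximating twice the residual, and repeating, shows that every contraction is within $2^{-s}$ of $\sum_{i=0}^{s-1}2^{-i}\mathcal B$. Take this set, with $s=\lceil\log_2(1/\delta)\rceil$, as $\mathcal S_\delta$. Its cost follows from (7). ∎

### G. Proof of Lemma III.5

A shear that changes one coordinate is elementary, with $C$ the all-ones matrix. So every basic shear is exactly a product of at most $m$ elementary shears. This settles the cases in which $m$ is bounded or $\delta\le1/m$. In the remaining case it suffices to reach error $O(\delta)$ at cost $O(m\log(1/\delta)/\log m)$.

Let $M$ be the largest power of two not exceeding $\min(m,N)$, so that $M>m/8$. Split the basic shear into at most $64$ basic shears with $|\mathcal I|\le M$ and $|\mathcal J|\le N$, and treat each separately. Extending $\mathcal I$ and $\mathcal J$ into the larger cyclic gap between them gives disjoint registers. We may thus regard $B$ as an $M\times N$ contraction that occupies consecutive rows of an $N\times N$ matrix.

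Take $j=\lfloor\log_{16}M\rfloor$ and $b=8^j$. Then $16^j$ divides $N$, and $b\asymp M^{3/4}$. Put $p=N/b$ and $s=M/b\ge M^{1/4}$.

*Flattening.* The Hartley matrix $F_{xy}=\sqrt{2/p}\,\cos(2\pi xy/p-\pi/4)$ is a symmetric orthogonal $p\times p$ matrix. With $\zeta=e^{\mathrm i\pi/p}$,
$$F_{xy}=\sqrt{2/p}\ \operatorname{Re}\big(e^{-\mathrm i\pi/4}\zeta^{x^2}\cdot\zeta^{-(x-y)^2}\cdot\zeta^{y^2}\big).$$
So $F\otimes I_b$ is a sum of four real matrices of the form $DTD'$. Draw independent Haar matrices $R_1,\dots,R_p\in\mathrm{SO}_b$, and set
$$Q=\operatorname{diag}(R_1,\dots,R_p)(F\otimes I_b),\qquad B'=BQ.$$
Then $Q$ is orthogonal and $\kappa(Q^T)\lesssim b$.

The $b\times b$ blocks of $B'$ are $B'_{ix}=\sum_yF_{yx}B_{iy}R_y$. For unit vectors $u,v$, the function $u^TB'_{ix}v$ has mean zero. Its squared Lipschitz constant is at most
$$\sum_yF_{yx}^2\|B_{iy}^Tu\|^2\le2/p.$$

Cut $B'$ into $N/M$ tiles of size $M\times M$. Let $\mu_a$ be the largest norm among the $s^2$ blocks of tile $a$. Since $\log s\lesssim b$, facts (F2) and (F4) and a union bound give $\mathbb E\mu_a^2\lesssim1/p$. We fix $Q$ so that
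$$\sum_a\mu_a^2\lesssim\frac{N}{Mp}=\frac1s.\tag{9}$$

*Unbiased rounding.* We claim that any $Y$ with $\|Y\|\le1/2$ lies in the convex hull of $\{S\in\mathcal S_\delta:\|S-Y\|\le2\delta\}$. If not, some linear functional $\phi$ of dual norm one has $\phi(S-Y)<0$ on this set. Choose $Y_0$ with $\|Y_0\|=\phi(Y_0)=\delta$, and choose $S\in\mathcal S_\delta$ within $\delta$ of the contraction $Y+Y_0$. Then $\|S-Y\|\le2\delta$ and $\phi(S-Y)\ge0$, a contradiction.

We can therefore round the blocks of tile $a$, independently and without bias, to elements of $2\mu_a\mathcal S_\delta$. The error $\Delta_a$ is an $s\times s$ block matrix whose blocks are independent, centered, and of norm at most $\omega=4\delta\mu_a$.

Let $\Delta$ be the difference of two independent copies of $\Delta_a$. Its law is unchanged if we multiply its blocks by the entries of an independent $s\times s$ matrix $\Xi$ of iid signs. Expand $\mathbb E\operatorname{tr}(\Delta\Delta^T)^s$ over closed paths of blocks. In each term the product of signs has mean $0$ or $1$, and the product of blocks has trace at most $b(2\omega)^{2s}$. Jensen's inequality and (F4) give
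$$\mathbb E\|\Delta_a\|^{2s}\le\mathbb E\operatorname{tr}(\Delta\Delta^T)^s\le b(2\omega)^{2s}\,\mathbb E\operatorname{tr}(\Xi\Xi^T)^s\le M\,(c\,\omega\sqrt s)^{2s}$$
for an absolute constant $c$.

Since $M^{1/(2s)}\lesssim1$, each tile has a rounding with $\|\Delta_a\|\lesssim\delta\mu_a\sqrt s$. By (9), the rounded matrix $\widehat B$ satisfies
$$\|\widehat BQ^T-B\|^2=\|\widehat B-B'\|^2\le\sum_a\|\Delta_a\|^2\lesssim\delta^2.$$

*Cost.* One block row $[S_1\ \cdots\ S_p]$ of $\widehat B$, placed in its rows of the $N\times N$ matrix, equals $DT\operatorname{diag}(S_1,\dots,S_p)$. Here $D$ selects those rows, and $T$ is a Toeplitz comb with ones on every $b$th diagonal. Each $S_x$ lies in $\mathbb R\mathcal S_\delta$. Summing over the $s$ block rows and using Lemmas III.1 and III.4,
$$\kappa(\widehat BQ^T)\lesssim s\,\frac{b\log(1/\delta)}{\log b}+b\lesssim\frac{m\log(1/\delta)}{\log m}.\qquad∎$$

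### H. Proof of Theorem III.1

Call an $n\times n$ matrix *short* if it is a product of $O(1)$ basic shears and diagonal contractions. Each such factor has norm at most $2$. By Lemma III.5, a short matrix can be approximated within $\delta$ using diagonal matrices and $O(k^*(m,\delta))$ elementary shears.

We first show that $\operatorname{diag}(P,I_{n-m})$ is short for every $P\in\mathrm O_m$.

If $m<12$, then $P$ is a product of signs and boundedly many plane rotations through angles $|\theta|\le\pi/2$. Each rotation is a product of three shears, with coefficients $-\tan(\theta/2)$, $\sin\theta$ and $-\tan(\theta/2)$.

If $m\ge12$, cut $\{1,\dots,m\}$ into six intervals of length at most $m/4$. Block QR elimination writes $P$ as a product of at most $21$ orthogonal matrices, each acting on at most two of the intervals. After extracting a diagonal sign, consider one such factor $P_0$, of determinant one, acting on a set $\mathcal I$ with $|\mathcal I|\le m/2$.

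In a suitable orthonormal basis, $P_0$ is a direct sum of plane rotations and ones. Let $R$ rotate each plane through half the angle, and let $S$ reflect each plane. Then $P_0=RSR^{-1}S^{-1}$.

Choose $\mathcal K\subset\{1,\dots,m\}\setminus\mathcal I$ with $|\mathcal K|=|\mathcal I|$, consisting of at most three intervals. On $\mathcal I\cup\mathcal K$, define $h(X)=\operatorname{diag}(X,X^{-1})$ for orthogonal $X$. Then
$$\operatorname{diag}(P_0,I)=h(R)\,h(S)\,h\big((SR)^{-1}\big).$$
By the identity (4), $h(X)=w(X)w(-I)$ is a product of six shears between $\mathcal I$ and $\mathcal K$ with orthogonal coefficients. Each splits into at most six basic shears. This proves the claim.

Next let $[V_1\ V_2]$ be an $m\times n$ contraction, with $V_1$ square. We have
$$\begin{pmatrix}V_1&V_2\\0&0\end{pmatrix}=\begin{pmatrix}I&0\\0&0\end{pmatrix}\begin{pmatrix}I&V_2\\0&I\end{pmatrix}\begin{pmatrix}V_1&0\\0&I\end{pmatrix}.$$
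The singular value decomposition of $V_1$ shows that this matrix is short.

Finally, write $A=L^T\Sigma R$, where $\Sigma$ is the diagonal matrix of singular values and $L,R$ are contractions supported on their first $m$ rows. Approximate $L$ and $R$ within $\varepsilon/5$ by $\widehat L$ and $\widehat R$, and put $Z_0=\widehat L^T\Sigma\widehat R$. The inequality $|||XYX'|||\le\|X\|\,|||Y|||\,\|X'\|$ gives
$$|||A-Z_0|||\le\big(2\varepsilon/5+\varepsilon^2/25\big)|||\Sigma|||\le(\varepsilon/2)|||A|||.$$

Transposes of elementary shears are elementary. By (2), $Z_0$ lies in the closure of $\mathcal P_k$ for some $k\lesssim k^*(m,\varepsilon)$. For $A\ne0$, choose $Z\in\mathcal P_k$ with
$$\|Z-Z_0\|\le\varepsilon\|A\|/(2n).\tag{10}$$
Writing $Z-Z_0$ as a sum of $n$ rank-one singular components gives $|||Z-Z_0|||\le(\varepsilon/2)|||A|||$ in every unitarily invariant norm. This proves (3). The case $A=0$ is trivial. ∎

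### I. Proof of Corollary III.1

The upper bound in (1) is Theorem III.1. For the lower bound, put $k=k(m,n,\varepsilon)$. If $k>m/24$, then $k\ge k^*/24$. Otherwise Theorem II.1 gives
$$m\log(1/\varepsilon)\le c_1k\log(2k)\le c_1k\log(m/\varepsilon).$$

In the second assertion, the lower bound on the error is again Theorem II.1. For the upper bound, choose $c_3$ so that depth $c_3m\log(1/\varepsilon)/\log(2m)$ suffices in Theorem III.1. Put $m'=\lfloor k\log k/(c_3\log4)\rfloor$. For $k\ge k_0$ we have $m'\ge k$ and $m'\asymp k\log k$.

If $m'>m$, apply Theorem III.1 with $\varepsilon=4^{-m'/m}$. The depth is at most $k$.

If $m'\le m$, apply it with $\varepsilon=1/4$ to the best rank-$m'$ approximation $A'$ of $A$. The depth is again at most $k$. The guarantee in the nuclear norm $\|\cdot\|_*$ gives
$$|\langle A-A',A'-Z\rangle|\le\tfrac14\|A-A'\|\,\|A'\|_*\le\tfrac14\|A'\|_F^2.$$
Therefore
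$$\|A-Z\|_F^2\le\|A\|_F^2-\tfrac7{16}\|A'\|_F^2\le\Big(1-\frac{7m'}{16m}\Big)\|A\|_F^2.\qquad∎$$

### J. Proof of Proposition III.1

By scaling, assume $\|A\|=1$; the case $n=1$ is trivial. The construction writes $Z_0$ as a word of $O(k^*)$ elementary shears and $O(1)$ diagonal contractions. Keep every shear, even when its coefficient happens to vanish. Then the intervals, the registers and the order in which Lemma III.1 is applied depend only on $m,n,\varepsilon$. The circulants come from fixed shifts, combs, the Toeplitz factors of $F\otimes I_b$, and the all-ones matrix. The target enters only through diagonal matrices.

*Part (iii).* Take $m=n$. A shear built on a shift or on the all-ones matrix is computed by a fixed network with $O(n)$ edges. There are only $O(M/b)=O(n^{1/4})$ other shears, and the fast Fourier transform computes each with $O(n\log n)$ edges. The total is $O(nk^*(n,\varepsilon))$.

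*Parts (i) and (ii).* Every coefficient matrix in the construction has norm $n^{O(1)}$. In particular, elements of $\mathcal A$ have norm at most $1/\alpha\lesssim\sqrt b$. We claim that every product of consecutive letters also has norm $n^{O(1)}$.

The word is formed by a bounded number of nested concatenations. Each has one of three types:

1. boundedly many earlier words;
2. the words for the terms of a sum, as in Lemma III.1(b);
3. the words produced by repeated use of Lemma III.1(d).

A run of complete earlier words has norm $n^{O(1)}$ in each case. In the second case it is the shear of a partial sum. In the third, each complete $w(P)$ is orthogonal, and at most five other shears remain. A general subword consists of a suffix of an earlier word, such a run, and a prefix. The claim follows by induction on the nesting.

Expanding the perturbed product now shows that (10) holds whenever each letter changes by at most $(\varepsilon/n)^c$, for a suitable absolute constant $c$.

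Take $t=(\varepsilon/n)^{c'}$ with $c'$ sufficiently large. In each shear, set to zero the entries of $D$ and $D'$ of magnitude below $t$, and apply (2) with this $t$. Then $\|tG_t-D\|\le t$ and $\|tG_t^{-1}-D'\|\le t$, so the letter changes by at most $t\,n^{O(1)}$. The circulants $I+t^2C$ do not depend on $A$.

All the resulting factors have norm $(n/\varepsilon)^{O(1)}$. Rounding their entries to $O(\log(n/\varepsilon))$ bits therefore keeps each letter within the tolerance. Finally, merge adjacent diagonal factors, of which there are boundedly many in a row. ∎
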